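\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\providecommand{\keywords}[1]{\textbf{Keywords: } #1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mui}{\mu_\infty^\star}
\newcommand{\muT}{\mu_T^\star}
\newcommand{\ed}{\,{\buildrel d \over =}\,}
\numberwithin{equation}{section}

\begin{document}

\title{The price of a constant server speed in a transient L\'evy queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-server queue starts empty and operates during a finite period, with linear costs for workload and capacity. We ask how much is lost by using the best constant speed instead of the best time-varying schedule fixed in advance. The loss is at most a factor $4/3$, for every horizon and every integrable input with stationary increments. This factor is sharp already for the $M/M/1$ queue. For convex holding costs, the sharp factor over the same class of inputs is $2$. For spectrally positive L\'evy input with finite positive variance, we also determine the exact order of the gap between the optimal steady-state speed and the best schedule. The accumulated gap stays bounded as the horizon grows if and only if the L\'evy measure satisfies an explicit integral condition. For power tails, this condition says that the tail index exceeds $5/2$.
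\end{abstract}

\keywords{Single-server queue, transient analysis, L\'evy processes, open-loop control, performance guarantees.}

\section{Introduction}

Service capacity is often bought before demand is known, and for a period of limited length. In a single-server queue with speed $\mu$ and workload $Q_\mu(t)$, the cost per unit time of such a decision is
\begin{equation}\label{eq:intro}
\Pi_T(\mu)=\frac1T\int_0^T\E[Q_\mu(t)]\dd t+\alpha\mu ,
\end{equation}
where $T$ is the length of the period and $\alpha>0$ is the price of capacity. Mathijsen and Zwart \cite{MZ} analyzed \eqref{eq:intro} for L\'evy input. Under moment conditions, they found a correction of order $1/T$ to the optimal steady-state speed $\mui$, and showed that adjusting the speed lowers the cost by $O(1/T^2)$. They also noticed that it may pay to let work pile up near the end of the period.

A constant speed is a poor instrument for doing so. A manager who knows the opening and closing times could announce a whole speed \emph{schedule}, and would need no further information for it. This raises the question that we study: how much of the cost in \eqref{eq:intro} is due to keeping the speed constant? We consider a queue that starts empty.

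In steady state, it is a familiar principle that regular rates minimize congestion, see e.g.\ \cite{Hajek,Rolski}. Finite-horizon versions appear in neighboring models. In appointment scheduling, Armony, Atar and Honnappa \cite{AAH} show that a constant drift solves a Brownian planning problem in the long-horizon limit. Zhou, Ding, Huh and Wan \cite{ZDHW} bound the gap of constant job allowances and deduce their asymptotic optimality. The work closest to ours in method is that of Goldberg et al.\ \cite{GKLSS} on constant orders in lost-sales inventory systems. They bound the cost of an arbitrary order sequence by evaluating a random walk at the index that is optimal for a constant sequence, and this idea is our starting point. These results become effective when the horizon or lead time is long compared with the relaxation time of the system. We are not aware of a guarantee for \eqref{eq:intro} that holds for all horizons and inputs, or of matching bounds on the gap under heavy tails.

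Our main result is such a guarantee. Let $\Pi_T^\star$ be the minimal cost over constant speeds and $\Pi_T^\circ$ the infimum over all deterministic schedules. We prove that
\begin{equation}\label{eq:intro43}
\Pi_T^\star\le\tfrac43\,\Pi_T^\circ\qquad\text{for all }T>0\text{ and }\alpha>0,
\end{equation}
and that $4/3$ cannot be lowered. Apart from integrability, the proof only uses that the input has stationary increments. It therefore covers infinite variance, Markov-modulated arrivals in equilibrium and fractional Brownian motion. We also show that a constant speed with twice the total capacity of a schedule does at least as well as that schedule for every convex nondecreasing holding cost. The constants $4/3$ and $2$ play similar roles in the selfish routing bounds of Roughgarden and Tardos \cite{RT}, but our proofs rest on concavity properties of the workload.

We then turn to long periods, for spectrally positive L\'evy input with finite positive variance and L\'evy measure $\nu$. Without any regularity assumption on $\nu$, we prove that
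\begin{equation}\label{eq:introgap}
\Pi_T(\mui)-\Pi_T^\circ\asymp\frac1T\left(1+\iint x^2y^2\min\{x,y,T\}\,\nu({\rm d}x)\,\nu({\rm d}y)\right).
\end{equation}
Thus scheduling always saves at least order $1/T$, compared with $O(1/T^2)$ for the corrected constant speed of \cite{MZ}. That correction involves the third moment of the job size, so one might expect the order in \eqref{eq:introgap} to change at tail index $3$. It changes at $5/2$.

Section 2 introduces the model and a lower bound on the cost of a schedule. Section 3 establishes \eqref{eq:intro43} and its convex counterpart. Section 4 treats \eqref{eq:introgap} and gives two simple schedules. Section 5 shows by examples that the constants are sharp, and Section 6 concludes. Proofs are collected in the appendices.

\section{Model description}

\subsection{A queue with a speed schedule}

Let $Z(t)$ be the input up to time $t$, with $Z(0)=0$. Throughout, $Z$ is a c\`adl\`ag process with stationary increments, which we may take to be defined on the whole real line. It is integrable, in the sense that $\E\sup_{0\le t\le1}|Z(t)|<\infty$, and it need not be monotone.

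By \emph{L\'evy input} we mean the model of \cite{MZ}. There $Z(t)=U(\lambda t)$ with $\lambda>0$, and $U$ is a L\'evy process without negative jumps, with L\'evy measure $\nu$ and $\E[U(1)]=1$. For L\'evy input we always assume that $u_2:={\rm Var}\,U(1)\in(0,\infty)$. In the $M/G/1$ queue, $\nu$ is the job size distribution.

A \emph{schedule} is a deterministic integrable function $m:[0,T]\to[0,\infty)$, and $\bar m:=T^{-1}\int_0^Tm(u)\dd u$ is its average speed. A number $\mu\ge0$ is identified with the constant schedule. The queue starts empty, so its workload is
\begin{equation}
Q_m(t)=\sup_{0\le s\le t}\Big[Z(t)-Z(t-s)-\int_{t-s}^tm(u)\dd u\Big].
\end{equation}

It is convenient to look backwards in time. Put $A(s):=-\min\{Z(-s),Z((-s)-)\}$ for $s\ge0$. This process is upper semicontinuous, so it attains its maximum on compact intervals. Since $Z$ has no fixed jump times, $A(0)=0$ a.s., $A$ has stationary increments, and for each $t$,
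\begin{equation}\label{eq:rev}
Q_m(t)\ed\max_{0\le s\le t}\Big[A(s)-\int_{t-s}^tm(u)\dd u\Big].
\end{equation}
For L\'evy input, $A$ has the law of $Z$.

For a constant speed $\mu$, we write $q_\mu(t):=\E[Q_\mu(t)]$ and let $G_\mu(t)$ be the first maximizer of $A(s)-\mu s$ on $[0,t]$. One can think of $G_\mu(t)$ as the age of the busy period at time $t$. It is nondecreasing in $t$ and nonincreasing in $\mu$.

\subsection{Cost structure}

The congestion cost and the total cost of a schedule, per unit time, are
\begin{equation}
C_T(m):=\frac1T\int_0^T\E[Q_m(t)]\dd t,\qquad \Pi_T(m):=C_T(m)+\alpha\bar m .
\end{equation}
We compare
\begin{equation}
\Pi_T^\star:=\min_{\mu\ge0}\Pi_T(\mu)\qquad\text{and}\qquad\Pi_T^\circ:=\inf_m\Pi_T(m).
\end{equation}
Speeds are not bounded above, so a schedule may deliver capacity in arbitrarily short bursts.

Any choice of $s$ in \eqref{eq:rev} gives a lower bound on the workload. A \emph{look-back rule} is a jointly measurable family of random variables $\rho_t\in[0,t]$, $0\le t\le T$. Its \emph{load} is
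\begin{equation}
L^\rho(u):=\int_u^T\Pp(\rho_t>t-u)\dd t,\qquad 0<u\le T,
\end{equation}
the expected amount of time $t$ for which the window $(t-\rho_t,t]$ contains $u$. The following lemma is a continuous-time form of the argument in \cite[Lemma 7]{GKLSS}.

\begin{lemma}\label{lem:dual}
For every schedule $m$ and look-back rule $\rho$,
\begin{equation}
T\,\Pi_T(m)\ge\int_0^T\E[A(\rho_t)]\dd t+\int_0^Tm(u)\big(\alpha-L^\rho(u)\big)\dd u .
\end{equation}
Equality holds if each $\rho_t$ attains the maximum in \eqref{eq:rev}.
\end{lemma}

\section{Analysis of the objective function}

In this section $Z$ is any integrable input with stationary increments. We first state the main result.

\begin{thm}\label{thm:main}
Let the queue start empty. For every $T>0$, every schedule $m$ and every $a\in(1,4/3]$,
\begin{equation}\label{eq:bicrit}
C_T(a\bar m)\le\frac{a^2}{4(a-1)}\,C_T(m).
\end{equation}
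In particular, for every $\alpha>0$,
\begin{equation}\label{eq:43}
\Pi_T\big(\tfrac43\bar m\big)\le\tfrac43\,\Pi_T(m)\qquad\text{and}\qquad\Pi_T^\star\le\tfrac43\,\Pi_T^\circ .
\end{equation}
\end{thm}

In words, any schedule can be replaced by a constant speed that uses one third more capacity and causes at most one third more congestion. Section \ref{sec:sharp} shows that the factors on the right-hand sides cannot be lowered, even for $M/M/1$ queues.

\subsection{A sliding window}

The obvious look-back rule is $\rho_t=G_\mu(t)$. Its load can be very uneven, however, and a schedule can concentrate its capacity where the load peaks. We therefore fix a window length $c$ and use the single variable $G_\mu(c)$ to limit the look-back at all times $t$. The load is then at most $\E[G_\mu(c)]$ everywhere. The difficulty moves to the times $t<c$, where the window does not fit. The next lemma controls the loss at those times.

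\begin{lemma}\label{lem:concave}
For $\mu\ge0$ and $c>0$, the functions $q_\mu(t)$ and
\begin{equation}
f(t):=\E\Big[\max_{0\le s\le t\wedge G_\mu(c)}A(s)\Big]
\end{equation}
are nondecreasing and concave on $[0,\infty)$, and vanish at $0$.
\end{lemma}

The statement about $q_\mu$ is due to Kella and Sverchkov \cite{KS}. The point of the lemma is that concavity survives when the path is cut at $G_\mu(c)$, which is not a stopping time. The reason is that the maximizer over a window can only move to the right when the window does. As a consequence, the congestion under any schedule is bounded below by one transient mean of a constant-speed queue.

\begin{prop}\label{prop:window}
Let $m$ be a schedule, $0<c\le T$ and $\mu=\bar mT/(T-c/2)$. Then
\begin{equation}
C_T(m)\ge\Big(1-\frac{c}{2T}\Big)\,q_\mu(c).
\end{equation}
\end{prop}

For $c=T/2$ we have $\mu=\frac43\bar m$ and $C_T(m)\ge\frac34q_\mu(T/2)$. Concavity gives $q_\mu(T/2)\ge C_T(\mu)$, and \eqref{eq:43} follows.

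\subsection{Convex holding costs}

Although the load of $G_\mu(t)$ is uneven, its peak is never more than twice its average. This remains true if we only count workload above a threshold.

\begin{lemma}\label{lem:load}
Let $\mu,k\ge0$. Put $\rho_t=G_\mu(t)$ if $\max_{s\le t}[A(s)-\mu s]>k$, and $\rho_t=0$ otherwise. Then $L^\rho$ is concave on $(0,T]$. Taking $k=0$ shows that the load of $G_\mu(\cdot)$ itself is concave.
\end{lemma}

\begin{thm}\label{thm:convex}
Let the queue start empty, and let $h:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. For every $T>0$ and every schedule $m$,
\begin{equation}
\int_0^T\E[h(Q_{2\bar m}(t))]\dd t\le\int_0^T\E[h(Q_m(t))]\dd t .
\end{equation}
Hence, with holding cost $h$ and linear capacity cost, the best constant speed costs at most twice as much as any schedule.
\end{thm}

\section{Optimization over a long period}\label{sec:long}

We now assume L\'evy input and linear costs. Put $v:=\lambda u_2$. The steady-state cost $v/(2(\mu-\lambda))+\alpha\mu$ is minimized at
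\begin{equation}
\mui=\lambda+\theta,\qquad\theta:=\sqrt{v/(2\alpha)} .
\end{equation}
We write $\asymp$ if the ratio of two quantities lies between positive constants that depend only on the input and on $\alpha$. Define
\begin{equation}
I(T):=\int_0^\infty\!\!\int_0^\infty x^2y^2\min\{x,y,T\}\,\nu({\rm d}x)\,\nu({\rm d}y),\qquad 0<T\le\infty .
\end{equation}

\begin{thm}\label{thm:gap}
Consider L\'evy input with $0<u_2<\infty$ and an empty initial state.
\begin{enumerate}
\item[(i)] For $T\ge1$, we have $T\big(\Pi_T(\mui)-\Pi_T^\circ\big)\asymp1+I(T)$.
\item[(ii)] The best constant speed satisfies $\liminf_{T\to\infty}T(\Pi_T^\star-\Pi_T^\circ)\ge\lambda\alpha^2/2$. As $T\to\infty$, the quantity $T(\Pi_T^\star-\Pi_T^\circ)$ stays bounded if $I(\infty)<\infty$, and tends to infinity otherwise.
\end{enumerate}
\end{thm}

Since $\min\{x,y\}\le\sqrt{xy}$, the condition $\int x^{5/2}\nu({\rm d}x)<\infty$ is sufficient for $I(\infty)<\infty$.

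\begin{cor}\label{cor:pareto}
If in addition $\nu(x,\infty)\asymp x^{-\gamma}$ for large $x$, with $\gamma>2$, then for $T\ge2$,
\begin{equation}
\Pi_T(\mui)-\Pi_T^\circ\asymp
\begin{cases}
T^{-1},&\gamma>5/2,\\
T^{-1}\log T,&\gamma=5/2,\\
T^{4-2\gamma},&2<\gamma<5/2.
\end{cases}
\end{equation}
\end{cor}

\subsection{The age of the busy period}

Let $\psi(\beta):=\log\E[e^{-\beta(Z(1)-\lambda)}]$ for $\beta\ge0$. For $y>\lambda$, let $\Phi_y$ be the inverse of $\beta\mapsto(y-\lambda)\beta+\psi(\beta)$, and let $G_y:=\lim_{t\to\infty}G_y(t)$. For $y\le\lambda$ we set $G_y:=\infty$.

We use two standard facts from fluctuation theory, see \cite[Chapter 6]{Kyp} and \cite[Chapter 9]{Sato}. Let $y>\lambda$. First, $A(s)-ys$ is not a driftless compound Poisson process, so its maximizer over a fixed interval is a.s.\ unique. Second, the Wiener--Hopf factorization gives the first of the identities
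\begin{equation}\label{eq:WH}
\E[e^{-pG_y}]=\frac{(y-\lambda)\Phi_y(p)}{p}\quad(p>0),\qquad\E[G_y]=\frac{v}{2(y-\lambda)^2},
\end{equation}
and the other follows by expanding at $p=0$. In particular, $G:=G_{\mui}$ has mean exactly $\alpha$. By convexity in $\eps$, we also have
\begin{equation}\label{eq:K}
\E[G_{\mui-\eps}]\le\alpha+K\eps\qquad\text{for }0\le\eps\le\theta/2,\quad\text{where }K:=6\alpha/\theta .
\end{equation}

In steady state, an extra unit of capacity thus saves $\E[G]=\alpha$, which is its price. At distance $r$ from the end of the period, this saving falls short by
\begin{equation}
\delta(r):=\E[(G-r)^+].
\end{equation}
We will show that the accumulated gap has the order of $\int_0^T\delta(r)^2\dd r$. The next lemma expresses this integral in terms of the input.

\begin{lemma}\label{lem:tail}
Let $H(r):=\frac12\int((x-r)^+)^2\,\nu({\rm d}x)$. For $T\ge1$,
\begin{equation}
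1+\int_0^T\delta(r)^2\dd r\asymp1+\int_0^TH(r)^2\dd r\asymp1+I(T).
\end{equation}
\end{lemma}

\subsection{A tapered schedule and its optimality gap}

The above suggests slowing down until the value of capacity is back at its price. Put $W(y,r):=\E[G_y\wedge r]$ and define the \emph{tapered schedule}
\begin{equation}
m^\dagger(u):=\inf\{y\ge0:\ W(y,T-u)\le\alpha\}.
\end{equation}
It is nonincreasing, never exceeds $\mui$, and vanishes during the last $\alpha$ time units.

\begin{prop}\label{prop:taper}
For all $T>0$ and $\mu\ge0$,
\begin{equation}\label{eq:taper}
T\big(\Pi_T(\mu)-\Pi_T(\mu\wedge m^\dagger)\big)\ge\int_0^T\!\!\int_0^\mu\big(\alpha-W(y,r)\big)^+\dd y\dd r .
\end{equation}
Moreover, for all $r\ge0$,
\begin{equation}\label{eq:inner}
\int_0^{\mui}\big(\alpha-W(y,r)\big)^+\dd y\ge\lambda(\alpha-r)^++\frac{\delta(r)^2}{2K}.
\end{equation}
\end{prop}

In the other direction, Lemma \ref{lem:dual} with $\rho_t=G_{\mui}(t)$ bounds the accumulated gap by a multiple of $\int_0^T\delta(r)\dd r$. This suffices for light tails, as in \cite{GKLSS}, but has the wrong order in general. We improve it by lengthening the look-back on a rare event, so that the load is brought almost up to $\alpha$. Adding load $d$ in this way costs only $O(d^2)$.

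\begin{prop}\label{prop:upper}
There is a constant $K_1$, depending only on the input and $\alpha$, such that for all $T>0$,
\begin{equation}
T\big(\Pi_T(\mui)-\Pi_T^\circ\big)\le K_1\Big(1+\int_0^T\delta(r)^2\dd r\Big).
\end{equation}
\end{prop}

Theorem \ref{thm:gap} follows from these two propositions and Lemma \ref{lem:tail}. They also show that $m^\dagger$ collects a fraction of the possible saving over $\mui$ that is bounded away from zero for $T\ge1$.

\subsection{Opening late and closing early}

For nondecreasing input, a saving of order $1/T$ is already available from a rule that uses only two moments. Its shape resembles the arrival patterns, with atoms at the opening and closing times, that Hassin and Kleiner \cite{HK} found numerically in a related model.

\begin{prop}\label{prop:rule}
Suppose that the L\'evy input is nondecreasing. Let $\tilde m$ equal $\mui$ on the interval $[\alpha\theta/\lambda,\ T-\alpha\mui/\lambda]$ and zero elsewhere. Then
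\begin{equation}
\lim_{T\to\infty}T\big(\Pi_T(\mui)-\Pi_T(\tilde m)\big)=\frac{\alpha^2\mui(\mui+\theta)}{2\lambda}.
\end{equation}
\end{prop}

For the $M/M/1$ queue with $\lambda=\alpha=1$, the server starts at time $1$, works at speed $2$ and stops at time $T-2$. This saves $3/T+o(1/T)$ on a steady-state cost of $3$.

\section{Examples}\label{sec:sharp}

\subsection{Sharpness of Theorem \ref{thm:main}}

First take the fluid input $Z(t)=\lambda t$ and the schedule $m_r=\lambda\one_{[0,rT]}$, with $0<r<1$. Then
\begin{equation}
\bar m_r=\lambda r,\qquad C_T(m_r)=\tfrac12\lambda T(1-r)^2,\qquad C_T(\mu)=\tfrac12T(\lambda-\mu)^+ .
\end{equation}
The choice $r=(2-a)/a$ gives equality in \eqref{eq:bicrit}. If $T=2\alpha$, then $\Pi_T^\star=\alpha\lambda$ and $\Pi_T(m_{1/2})=\frac34\alpha\lambda$, so equality holds in \eqref{eq:43}.

Now take any L\'evy input. Doob's inequality gives $\E\sup_{t\le T}|Z(t)-\lambda t|\le2\sqrt{\lambda u_2T}$. Hence $C_T(m)$ differs from its fluid value by at most $4\sqrt{\lambda u_2T}$, uniformly in $m$. Both equalities are therefore approached as $\lambda\to\infty$. In particular, for every fixed $U$ and $T=2\alpha$,
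\begin{equation}
\lim_{\lambda\to\infty}\Pi_T^\star/\Pi_T^\circ=4/3 .
\end{equation}

\subsection{Sharpness of Theorem \ref{thm:convex}}

Let unit jobs arrive at the times $\xi+n$, $n\in\mathbb Z$, where $\xi$ is uniform on $(0,1)$. Take $T=2$ and $h(x)=N(x-1)^+$. Under the schedule $\eps^{-1}\one_{[1,1+\eps]}$, the workload is at most $2$ and exceeds $1$ for at most $\eps$ time units. Its total cost per unit time therefore tends to $\alpha/2$ as $\eps\downarrow0$.

Under a constant speed $\mu<1$, the second arrival raises the workload to $2-\mu>1$. The holding cost is then $N$ times a positive nonincreasing function of $\mu$. The speed $\mu=1$ has total cost $\alpha$. So the cost of the best constant speed tends to $\alpha$ as $N\to\infty$, and the factor $2$ cannot be lowered. This input has stationary increments but is not a L\'evy process.

\subsection{Influence of the initial state}

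The empty start cannot simply be dropped from Theorem \ref{thm:main}. Take initial workload $x>0$, no input, and $T\ge2\alpha$. The best constant speed has accumulated cost $x\sqrt{2\alpha T}$, whereas clearing the work at once costs $\alpha x$. The ratio $\sqrt{2T/\alpha}$ is unbounded.

For nondecreasing input and a known $x$, one initial burst removes this obstruction. Let $M(t)=\int_0^tm(u)\dd u$ and $m'=m\one_{\{M>x\}}$. Serving the initial work first shows that the workload equals $(x-M(t))^++Q_{m'}(t)$. The accumulated cost of any schedule is thus at least
\begin{equation}
x\min\{\alpha,T\}+T\,\Pi_T^\circ,
\end{equation}
where $\Pi_T^\circ$ still refers to the empty start. For $T\ge\alpha$, buying $x$ units at time $0$ and then using the best constant speed costs $\alpha x+T\Pi_T^\star$. This is again within a factor $4/3$ of the optimum.

\section{Conclusion \& further research}

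For an initially empty queue with stationary input and linear costs, a constant speed loses at most one third relative to any plan made in advance. For L\'evy input with finite variance the loss vanishes as the period grows, but never faster than $1/T$. Under the moment conditions of \cite{MZ}, the timing of capacity therefore matters an order of magnitude more than the fine-tuning of its constant level.

Several questions remain. Theorem \ref{thm:gap} gives the order of the gap but not its leading constant, for which Propositions \ref{prop:taper} and \ref{prop:rule} provide only lower bounds. We do not know the best constant in \eqref{eq:bicrit} for $4/3<a<2$, nor whether the factor $2$ for the total cost in Theorem \ref{thm:convex} is sharp among L\'evy inputs. It would also be useful to know how far $4/3$ drops when one change of speed is allowed.

\appendix

\section{Proofs of Section 2}

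\subsection{Proof of Lemma \ref{lem:dual}}
\begin{proof}
By \eqref{eq:rev}, $\E[Q_m(t)]\ge\E[A(\rho_t)]-\E\int_{t-\rho_t}^tm(u)\dd u$, with equality if $\rho_t$ is a maximizer. Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_0^T\E\Big[\int_{t-\rho_t}^tm(u)\dd u\Big]\dd t=\int_0^Tm(u)L^\rho(u)\dd u .
\end{equation}
Integrate the first inequality over $t$ and add $\alpha\int_0^Tm(u)\dd u$.
\end{proof}

\section{Proofs of Section 3}

\subsection{Proof of Lemma \ref{lem:concave}}
\begin{proof}
Both functions are finite, nondecreasing and zero at $0$. For such functions, midpoint concavity implies concavity. Fix $t\ge0$ and $w>0$, and put $r=t+w$. We show that $f(r+w)-f(r)\le f(t+w)-f(t)$.

Let $\Gamma=G_\mu(c)$, and let $\Gamma'$ be the first maximizer of $A(s)-\mu s$ on $[w,w+c]$. Then $\Gamma'\ge\Gamma$. This is clear if $\Gamma<w$. Otherwise $\Gamma\in[w,w+c]$, and every $s\in[w,\Gamma)$ gives a strictly smaller value than $\Gamma$ does.

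Write $S[s_1,s_2]$ for the maximum of $A$ on $[s_1,s_2]$. The process $A(w+\cdot)-A(w)$ has the law of $A$, and $\Gamma'-w$ plays the role of $\Gamma$ for it. Hence
\begin{align*}
f(r+w)-f(r)&=\E\big[S[0,(r+w)\wedge\Gamma]-S[0,r\wedge\Gamma]\big],\\
f(t+w)-f(t)&=\E\big[S[w,(r+w)\wedge\Gamma']-S[w,r\wedge\Gamma']\big].
\end{align*}
We compare the two integrands. If $\Gamma\le r$, the first is zero and the second is nonnegative. If $\Gamma>r$, then also $\Gamma'>r$, and the integrands are the two sides of
\[
\big(S[r,(r+w)\wedge\Gamma]-S[0,r]\big)^+\le\big(S[r,(r+w)\wedge\Gamma']-S[w,r]\big)^+ .
\]
This inequality holds because $\Gamma\le\Gamma'$ and $S[0,r]\ge S[w,r]$. For $q_\mu$, apply the same comparison to $A(s)-\mu s$, with $\Gamma=\Gamma'=\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:window}}
\begin{proof}
Let $\Gamma=G_\mu(c)$, and let $\rho_t$ be the first maximizer of $A$ on $[0,t\wedge\Gamma]$. Then $\E[A(\rho_t)]=f(t)$. Since $\rho_t\le\Gamma$, we have $L^\rho(u)\le\int_0^\infty\Pp(\Gamma>s)\dd s=\E[\Gamma]$. Lemma \ref{lem:dual} and $m\ge0$ give
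\[
T\,C_T(m)\ge\int_0^Tf(t)\dd t-T\bar m\,\E[\Gamma].
\]
By Lemma \ref{lem:concave}, $f(t)\ge\min\{t/c,1\}f(c)$. Moreover, $f(c)\ge\E[A(\Gamma)]=q_\mu(c)+\mu\E[\Gamma]$. Therefore
\[
T\,C_T(m)\ge(T-c/2)\big(q_\mu(c)+\mu\E[\Gamma]\big)-T\bar m\,\E[\Gamma].
\]
The terms with $\E[\Gamma]$ cancel by the choice of $\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Take $c=2T(a-1)/a$ in Proposition \ref{prop:window}, so that $1-c/(2T)=1/a$ and $\mu=a\bar m$. Since $a\le4/3$, we have $c\le T/2$. Concavity of $q_\mu$ and $q_\mu(0)=0$ give $q_\mu(c)\ge(2c/T)\,q_\mu(T/2)$, and Jensen's inequality gives $q_\mu(T/2)\ge C_T(\mu)$. Hence
\[
C_T(m)\ge\frac1a\cdot\frac{4(a-1)}{a}\,C_T(a\bar m),
\]
which is \eqref{eq:bicrit}. For $a=4/3$ the constant in \eqref{eq:bicrit} equals $4/3$. Adding the capacity cost and taking the infimum over $m$ gives \eqref{eq:43}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:load}}
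\begin{proof}
Fix a path. The map $t\mapsto\rho_t$ is nondecreasing, $\rho_t\le t$, and $\rho_s=\rho_t$ for all $s\in[\rho_t,t]$. Its level sets are therefore intervals that partition $[0,T]$, and on each of them $\rho$ equals the left endpoint. Let $\ell_1,\ell_2,\ldots$ be the lengths of the nondegenerate ones. For $u>0$, the set $\{t\le T:t-\rho_t\ge u\}$ lies in $[u,T]$ and has measure $\sum_i(\ell_i-u)^+$. Hence
\[
\int_u^T\one_{\{\rho_t>t-u\}}\dd t=T-u-\sum_i(\ell_i-u)^+ .
\]
This is concave in $u$, and so is its expectation.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}
\begin{proof}
The function $h-h(0)$ is an integral of the functions $(x-k)^+$, $k\ge0$, against a nonnegative measure. So it suffices to treat these. Let $\mu=2\bar m$ and take $\rho$ as in Lemma \ref{lem:load}. On the event $\{\max_{s\le t}[A(s)-\mu s]>k\}$, choose $s=G_\mu(t)$ in \eqref{eq:rev}. This gives
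\[
\E[(Q_m(t)-k)^+]\ge\E[(Q_\mu(t)-k)^+]+\E\int_{t-\rho_t}^t\big(\mu-m(u)\big)\dd u .
\]
By \eqref{eq:fubini}, the integral of the last term over $t\in[0,T]$ equals
\[
\int_0^T\big(\mu-m(u)\big)L^\rho(u)\dd u\ge\bar m\Big(2\int_0^TL^\rho(u)\dd u-T\sup_uL^\rho(u)\Big).
\]
The right side is nonnegative, because the average of a nonnegative concave function on an interval is at least half its supremum.
\end{proof}

\section{Proofs of Section \ref{sec:long}}

\subsection{Proof of Lemma \ref{lem:tail}}
\begin{proof}
Let $g\ge0$ be bounded and nonincreasing, with Laplace transform $\hat g$. Then
\[
(1-e^{-1})\frac{g(1/p)}{p}\le\hat g(p)\le\int_0^Te^{-pr}g(r)\dd r+\frac{g(T)}p .
\]
Square and integrate over $p\ge1/T$. On the left, substitute $r=1/p$. On the right, use that the Laplace transform is bounded on $L^2(0,\infty)$ (Hilbert's inequality) and that $Tg(T)^2\le\int_0^Tg^2$. It follows that $\int_{1/T}^\infty\hat g^2$ and $\int_0^Tg^2$ agree up to absolute constant factors. Since $\int_1^\infty\hat g^2\le g(0)^2$, we obtain
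\begin{equation}\label{eq:L2}
1+\int_0^Tg(r)^2\dd r\asymp1+\int_{1/T}^1\hat g(p)^2\dd p\qquad\text{for }g=\delta\text{ and }g=H.
\end{equation}

Next we compare $\hat\delta$ with $\hat H$. Direct integration gives
\[
\beta^3\hat H(\beta)=\int\big(\tfrac12\beta^2x^2-\beta x+1-e^{-\beta x}\big)\,\nu({\rm d}x),
\]
so the L\'evy--Khintchine formula reads $\psi(\beta)=\frac12v\beta^2-\lambda\beta^3\hat H(\beta)$. Let $0<p\le1$ and $\beta=\Phi_{\mui}(p)$, so that $p=\theta\beta+\psi(\beta)$. From $p^2\hat\delta(p)=\E[e^{-pG}]-1+\alpha p$, \eqref{eq:WH} and $v=2\alpha\theta^2$, we get
\[
p^3\hat\delta(p)=\alpha p^2-\psi(\beta)=\alpha(p^2-\theta^2\beta^2)+\lambda\beta^3\hat H(\beta).
\]
Here $0\le p^2-\theta^2\beta^2=\psi(\beta)(p+\theta\beta)\le v\beta^2p$. Also $\Phi_{\mui}(1)\,p\le\beta\le p/\theta$, by concavity of $\Phi_{\mui}$. Since $\hat H(\beta)$ is nonincreasing and $\beta\hat H(\beta)$ is nondecreasing, replacing $\beta$ by $p$ changes $\hat H$ by a bounded factor. Hence $1+\hat\delta(p)\asymp1+\hat H(p)$ on $(0,1]$, and \eqref{eq:L2} gives the first claim.

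For the second claim, put $z=\min\{x,y,T\}$ and write
\[
\int_0^TH(r)^2\dd r=\frac14\iint\int_0^z(x-r)^2(y-r)^2\dd r\,\nu({\rm d}x)\,\nu({\rm d}y).
\]
The inner integral lies between $x^2y^2z/32$ and $x^2y^2z$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:taper}}
\begin{proof}
Let $m=\mu\wedge m^\dagger$ and $m_y=\max\{m,y\}$ for $0\le y\le\mu$, so that $m_0=m$ and $m_\mu=\mu$. Fix $y$, and let $\rho_t$ be the first maximizer in \eqref{eq:rev} for the schedule $m_y$. For $G_y(t)<s\le t$,
\[
A(s)-A(G_y(t))\le y\,(s-G_y(t))\le\int_{t-s}^{t-G_y(t)}m_y(u)\dd u .
\]
Hence $\rho_t\le G_y(t)\le G_y$, and so $L^\rho(u)\le W(y,T-u)$. Let $y<y'\le\mu$. We apply Lemma \ref{lem:dual} with this $\rho$, as an equality for $m_y$ and as an inequality for $m_{y'}$. This gives
\[
T\big(\Pi_T(m_{y'})-\Pi_T(m_y)\big)\ge\int_0^T\!\!\int_y^{y'}\one_{\{z>m(u)\}}\big(\alpha-W(y,T-u)\big)\dd z\dd u .
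\]
Sum over a partition of $[0,\mu]$ and let its mesh tend to zero. As $W(\cdot,T-u)$ is monotone and bounded by $T$, we obtain
\[
T\big(\Pi_T(\mu)-\Pi_T(m)\big)\ge\int_0^T\!\!\int_{m(u)}^\mu\big(\alpha-W(z,T-u)\big)\dd z\dd u .
\]
The function $\alpha-W(z,T-u)$ is nonnegative for $z>m^\dagger(u)$ and negative for $z<m^\dagger(u)$. This proves \eqref{eq:taper}.

For $y\le\lambda$ we have $W(y,r)=r$, which accounts for the first term in \eqref{eq:inner}. For $y=\mui-\eps$ with $0\le\eps\le\theta/2$, the inequality $G_y\ge G$ and \eqref{eq:K} give
\[
\alpha-W(y,r)=\alpha-\E[G_y]+\E[(G_y-r)^+]\ge\delta(r)-K\eps .
\]
Integrating over $0\le\eps\le\delta(r)/K$ gives the second term. This range is admissible because $\delta(r)/K\le\alpha/K=\theta/6$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

In this subsection $\mu=\mui$. We first show that a small decrease in speed lengthens the look-back by a proportional amount, within a window of fixed length.

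\begin{lemma}\label{lem:eta}
There are $b,c>0$ and $\eps_0\in(0,\theta/2]$ such that
\[
\eta(\eps):=\E\big[(G_{\mu-\eps}(c)-G)^+\big]
\]
is continuous and nondecreasing on $[0,\eps_0]$, with $\eta(0)=0$ and $\eta(\eps)\ge b\eps$.
\end{lemma}

\begin{proof}
For any $c$, monotonicity and $\eta(0)=0$ follow from the monotonicity of $G_y(t)$. For each fixed $y>\lambda$ the maximizer on $[0,c]$ is a.s.\ unique, so $y'\mapsto G_{y'}(c)$ is a.s.\ continuous at $y$. Bounded convergence then shows that $\eta$ is continuous.

By \eqref{eq:WH}, $F(y):=\E[e^{-G_y}]=1-\psi(\Phi_y(1))$. We have $\psi'>0$ on $(0,\infty)$, and implicit differentiation gives $\partial_y\Phi_y(1)<0$. Hence $F'(\mu)>0$. Put $b=F'(\mu)/4$ and $c=K/b$. Choose $\eps_0\in(0,\theta/2]$ such that $F(\mu)-F(\mu-\eps)\ge2b\eps$ for $0\le\eps\le\eps_0$.

Write $G'=G_{\mu-\eps}\ge G$. If $G'\le c$, then $G'=G_{\mu-\eps}(c)$ and $e^{-G}-e^{-G'}\le G'-G$. If $G'>c$, then $e^{-G}-e^{-G'}\le(G'-G)/c$, because the average of $e^{-s}$ over $[G,G']$ is at most its average over $[0,G']$. Taking expectations and using \eqref{eq:K}, we find
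\[
2b\eps\le\eta(\eps)+K\eps/c=\eta(\eps)+b\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
\emph{Step 1: the missing load.} Let $L$ be the load of $G_\mu(\cdot)$, and put $D=\alpha-L$. Since $G_\mu(t)\le G$ and $\E[G]=\alpha$, we have $0\le D\le\alpha$. By Lemma \ref{lem:load}, $D$ is convex, so its total variation on $(0,T]$ is at most $2\alpha$.

If $\max\{G,u\}\le t<\min\{T,G+u\}$, then $G_\mu(t)=G>t-u$. These $t$ form a set of measure at least
\[
\min\{T,G+u\}-\max\{G,u\}=G-(G-u)^+-\big(G-(T-u)\big)^+ .
\]
Taking expectations gives
\begin{equation}\label{eq:D}
D(u)\le\delta(u)+\delta(T-u).
\end{equation}

\emph{Step 2: a longer look-back.} Let $\eta_0=\eta(\eps_0)>0$. For $d\in[0,\eta_0]$, let $\eta^{-1}(d)$ be the least $\eps$ with $\eta(\eps)=d$. This is nondecreasing in $d$ and at most $d/b$. Define $d_t=0$ for $t\le c$, and
\[
d_t=\min\Big\{\eta_0,\ \inf_{t-c\le u\le t}D(u)\Big\}\qquad\text{for }c<t\le T .
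\]
Put $\eps_t=\eta^{-1}(d_t)$ and
\[
\rho_t=G_\mu(t)+\big(G_{\mu-\eps_t}(c)-G\big)^+ .
\]
The second term has mean $d_t$. When it is positive, we have $G<c<t$, so that $G_\mu(t)=G$ and $\rho_t=G_{\mu-\eps_t}(c)\le t$. Thus $\rho$ is a look-back rule. On the same event, the maximizing property of $G_{\mu-\eps_t}(c)$ gives $A(\rho_t)-A(G)\ge(\mu-\eps_t)(\rho_t-G)$. Consequently,
\begin{equation}\label{eq:value}
\E[A(\rho_t)]\ge\E[A(G_\mu(t))]+(\mu-\eps_t)\,d_t .
\end{equation}

\emph{Step 3: the new load is at most $\alpha$.} By construction,
\[
L^\rho(u)-L(u)=\int_u^T\Pp\big(G\le t-u<G_{\mu-\eps_t}(c)\big)\dd t .
\]
Only $t<u+c$ contribute. For these $t$ we have $d_t\le\min\{\eta_0,D(u)\}$, and hence $\eps_t\le\eps':=\eta^{-1}(\min\{\eta_0,D(u)\})$. It follows that
\[
L^\rho(u)-L(u)\le\int_0^\infty\Pp\big(G\le s<G_{\mu-\eps'}(c)\big)\dd s=\eta(\eps')\le D(u),
\]
that is, $L^\rho\le\alpha$.

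\emph{Step 4: the gap.} Lemma \ref{lem:dual} now gives $T\Pi_T^\circ\ge\int_0^T\E[A(\rho_t)]\dd t$. Its equality case gives
\[
T\,\Pi_T(\mu)=\int_0^T\E[A(G_\mu(t))]\dd t+\mu\int_0^TD(t)\dd t .
\]
Using \eqref{eq:value} and $\eps_td_t\le D(t)^2/b$, we obtain
\[
T\big(\Pi_T(\mu)-\Pi_T^\circ\big)\le\mu\int_0^T\big(D(t)-d_t\big)\dd t+\frac1b\int_0^TD(t)^2\dd t .
\]
The range $t\le c$ contributes at most $c\alpha$ to the first integral. For $t>c$,
\[
D(t)-d_t\le\Big(D(t)-\inf_{t-c\le u\le t}D(u)\Big)+\big(D(t)-\eta_0\big)^+ .
\]
The first term is at most the variation of $D$ on $[t-c,t]$, so its integral is at most $2c\alpha$. The second term is at most $D(t)^2/\eta_0$. Finally, \eqref{eq:D} gives $\int_0^TD^2\le4\int_0^T\delta^2$. Altogether,
\[
T\big(\Pi_T(\mu)-\Pi_T^\circ\big)\le3\mu c\alpha+4\Big(\frac{\mu}{\eta_0}+\frac1b\Big)\int_0^T\delta(r)^2\dd r .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:gap} and Corollary \ref{cor:pareto}}
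\begin{proof}
Propositions \ref{prop:taper} and \ref{prop:upper} give
\[
\frac1{2K}\int_0^T\delta(r)^2\dd r\le T\big(\Pi_T(\mui)-\Pi_T^\circ\big)\le K_1\Big(1+\int_0^T\delta(r)^2\dd r\Big).
\]
Since $\int_0^1\delta^2>0$, part (i) follows from Lemma \ref{lem:tail}.

For (ii), let $\muT$ be a best constant speed. On $(\lambda,\infty)$, the convex functions $\mu\mapsto\Pi_T(\mu)$ converge pointwise to the steady-state cost, by monotone convergence in \eqref{eq:rev}. The limit has the unique minimizer $\mui$, so $\muT\to\mui$. Apply \eqref{eq:taper} with $\mu=\muT$, and then Fatou's lemma and \eqref{eq:inner}. This yields
\[
\liminf_{T\to\infty}T(\Pi_T^\star-\Pi_T^\circ)\ge\frac{\lambda\alpha^2}2+\frac1{2K}\int_0^\infty\delta(r)^2\dd r .
\]
By Lemma \ref{lem:tail}, the right side is infinite if $I(\infty)=\infty$. If $I(\infty)<\infty$, boundedness follows from (i) and $\Pi_T^\star\le\Pi_T(\mui)$.

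In the setting of Corollary \ref{cor:pareto}, $H(r)=\int_r^\infty(x-r)\,\nu(x,\infty)\dd x\asymp r^{2-\gamma}$ for large $r$. The three cases follow from (i) and Lemma \ref{lem:tail} by integrating $r^{4-2\gamma}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rule}}
\begin{proof}
Let $\mu=\mui$. Suppose that the server works at speed $\mu$ on $[t_1,T-t_2]$ and is off otherwise, and put $T'=T-t_1-t_2$. The workload at time $t_1$ is $Z(t_1)$. For $0\le t\le T'$, write the mean workload at time $t_1+t$ as $q_\mu(t)+e(t)$, where $e$ does not depend on $T$.

By \cite[Section 3.2 and Corollary 1]{MZ}, the difference between the workloads started from $x$ and from $0$ is nonincreasing in time, and its integral over $[0,\infty)$ has mean $x^2/(2\theta)$. Hence $e(t)\to0$ and
\[
\int_0^\infty e(t)\dd t=\frac{\E[Z(t_1)^2]}{2\theta}=\frac{vt_1+\lambda^2t_1^2}{2\theta}.
\]
The accumulated congestion cost of the schedule is
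\[
\tfrac12\lambda t_1^2+\int_0^{T'}\big(q_\mu(t)+e(t)\big)\dd t+t_2\big(q_\mu(T')+e(T')\big)+\tfrac12\lambda t_2^2 ,
\]
and that of the constant speed is $\int_0^Tq_\mu(t)\dd t$. The schedule saves $\alpha\mu(t_1+t_2)$ on capacity. Since $q_\mu(t)\to v/(2\theta)$, the total saving converges to
\[
\alpha\mu t_1-\frac{\lambda\mu}{2\theta}\,t_1^2+\alpha\mu t_2-\frac\lambda2\,t_2^2 .
\]
This is largest at $t_1=\alpha\theta/\lambda$ and $t_2=\alpha\mu/\lambda$, where it equals $\alpha^2\mu(\mu+\theta)/(2\lambda)$.
\end{proof}

\end{document}
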